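\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{asm}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{alg}[theorem]{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{^{\rm T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}

\title{Resolution-independent multilevel Gibbs sampling for\\ Bayesian image deblurring with total variation prior}
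\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MALA-within-Gibbs is known to sample smoothed total variation (TV) deblurring posteriors at a rate independent of the number of pixels, provided that the blur is diagonally dominant and has a fixed width in pixels. This covers larger images, but not finer ones. When the grid is refined, the blur spreads over more pixels, and we show that the rate degenerates. We then construct an exact multilevel Gibbs sampler whose spectral gap is bounded below independently of the image size, the blur width and the smoothing parameter, which may be zero. The result holds for every nonnegative point spread function, including singular ones. One cycle costs $O(d\log^2d)$ operations for $d$ pixels. The proof rests on two estimates. First, for every linear forward operator and all data, the TV posterior satisfies the same Poincar\'e inequality as the Gaussian posterior with a smoothness prior, up to a factor governed by the largest expected difference between neighboring pixels. This step uses the recent proof of the Kannan--Lov\'asz--Simonovits conjecture. Second, for bounded data these expected differences are bounded uniformly in the resolution and the field of view.
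\end{abstract}

\section{Introduction}
Total variation (TV) \cite{ROF} is a standard prior in Bayesian image deblurring. Together with Gaussian noise, it gives the posterior
\begin{equation}\label{eq:intro}
\pi(x)\propto\exp\Big(-\frac\lambda2|Ax-y|^2-\delta\,{\rm TV}(x)\Big),
\end{equation}
where $A$ is the convolution with a point spread function (PSF) of radius $r$ pixels. Posterior means and credible intervals are computed by Markov chain Monte Carlo, and one wants a chain that does not slow down as the number $d$ of pixels grows.

Flock, Liu, Dong and Tong \cite{FLDT} obtained such a result for a local MALA-within-Gibbs (MLwG) sampler, building on \cite{TMM}. They smooth the TV with a parameter $\varepsilon$, use blocks of side $m>2r$, and assume that $A\T A$ is $c$-diagonally block dominant with $\lambda/\delta\ge64m/(c\sqrt\varepsilon)$. These conditions make the posterior strongly log-concave. They exclude singular blurs and the limit $\varepsilon\to0$.

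There are, however, two ways for $d$ to grow. One can enlarge the field of view and keep $r$ fixed, as in the theory and the experiments of \cite{FLDT}. Or one can record the same scene with smaller pixels, so that $r$ grows too. The second way is what high resolution usually means, and it is the usual meaning of dimension independence in Bayesian inverse problems. Here pixel-scale locality is lost: each pixel interacts with about $r^2$ others, and MLwG slows down (Proposition~\ref{prop:slow}). In this paper we show that the TV posterior can be sampled exactly at a rate that is uniform under both kinds of growth.

To our knowledge, no resolution-independent spectral gap was known for \eqref{eq:intro}. Function space samplers have such gaps for Gaussian reference measures \cite{HSV}. The TV prior has no such reference measure and is not discretization invariant \cite{LS}, which has led to hybrid TV-Gaussian priors \cite{YHL}. Multigrid Monte Carlo \cite{GS} has a grid-independent convergence theory for Gaussian targets \cite{KMS}. The bounds for Gibbs samplers in \cite{ALZ} and the locality criteria in \cite{CLT} need strong log-concavity. The spectral gap bounds for non-smooth targets in \cite{LT} depend on the dimension. In the study of random surfaces, fluctuations of gradient fields with degenerate convex potentials are estimated in \cite{BS,MP,AW}, without data or a sampler.

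Several ingredients are borrowed. The sampler combines the multilevel moves of Goodman and Sokal \cite{GS} with an auxiliary variable due to Figueiredo and Nowak \cite{FN}; see \cite{MCBP} for such variables in sampling. The analysis uses the $L^2$ duality method \cite{HS,CFM,BK}, the stability of multilevel splittings \cite{BPX,Osw}, and Agmon's weighted estimates \cite{Agm}. We represent TV by random conductances as in \cite{BS}, and control large conductances by percolation as in \cite{AW}. Finally, we use the Kannan--Lov\'asz--Simonovits (KLS) inequality, proved in 2026 \cite{BKL}.

\paragraph{Contributions.}
\begin{itemize}
\item We prove a dimension-independent Poincar\'e inequality for the TV posterior, for every forward operator, all data and $\varepsilon\ge0$. The data enter only through the largest expected difference between neighboring pixels (Theorem~\ref{thm:PI}).
\item We bound this quantity uniformly in the blur width and the image size (Theorem~\ref{thm:slope}).
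\item We give an exact, parallel multilevel Gibbs sampler with a spectral gap independent of $d$, $r$ and $\varepsilon$. This is the main result (Theorem~\ref{thm:main}).
\end{itemize}

\paragraph{Notation.}
Images are vectors indexed by the pixels $\alpha,\gamma\in(\Z/n\Z)^2$, with $n\ge4$ and $d=n^2$. The lattice directions are $e_1,e_2$, and $\partial_\gamma$ is the derivative in $x_\gamma$. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms, and $|\cdot|_\Omega$ and $|\cdot|_{1,\Omega}$ for their restrictions to a set of pixels. The $L^q$ norm of a random variable is $\|\cdot\|_q$. The letter $C$ denotes universal constants that may change from line to line. Subscripts, as in $C_\kappa$, indicate dependence on parameters.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:PI} states the two estimates for the posterior. Section~\ref{sec:alg} describes the sampler, and Section~\ref{sec:rate} gives its convergence rate. Section~\ref{sec:conc} concludes. The longer proofs are in Appendix~\ref{app}.

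\section{Preliminaries}\label{sec:prelim}
\subsection{Problem setting}
We use periodic boundary conditions and set $D_\alpha x=(x_{\alpha+e_1}-x_\alpha,\;x_{\alpha+e_2}-x_\alpha)\in\R^2$. Stacking these gives the matrix $D$, with $\|D\|^2\le8$. Let $\lambda,\delta>0$, and let $A$ be a matrix with $A\one\ne0$. The target is the log-concave probability density
\begin{equation}\label{eq:post}
\pi_\varepsilon(x)\propto\exp\Big(-\frac\lambda2|Ax-y|^2-\delta\sum_\alpha\sqrt{|D_\alpha x|^2+\varepsilon}\Big),\qquad0\le\varepsilon\le\delta^{-2}.
\end{equation}
The case $\varepsilon=0$ is the exact isotropic TV posterior. For deblurring we make the following assumption.

\begin{asm}\label{asm}
The matrix $A$ is the convolution with a nonnegative kernel $a$ that has sum one and is supported in $[-r,r]^2$. Here $r=2^K$ for an integer $K\ge0$, and $4r$ divides $n$. For some $\kappa\ge1$,
\begin{equation}\label{eq:kappa}
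\kappa^{-1}\le\lambda r^2/\delta^2\le\kappa.
\end{equation}
\end{asm}

We partition the image into $r\times r$ squares, called \emph{cells}. The number $\lambda r^2$ is the precision of the average of the data over a cell. If the same scene is recorded on a finer grid with the same total exposure, this precision stays fixed. So for fixed $\delta$, condition \eqref{eq:kappa} holds with the same $\kappa$ at all resolutions. Nothing is assumed about the spectrum of $A$. Truncated Gaussian blur and motion blur are both allowed.

\subsection{MALA-within-Gibbs under refinement}
The parallel MLwG sampler of \cite{FLDT} splits the image into $m\times m$ blocks with $m>2r$ and colors them with four colors. On the torus we take $n/m$ even. A cycle visits the colors in turn and makes one MALA step of size $\tau$ in each block.

\begin{proposition}\label{prop:slow}
Under Assumption~\ref{asm}, let $\varepsilon>0$ and $\tau\le\delta^{-2}$. For the stationary MLwG chain, the autocorrelation of the mean intensity after $k$ cycles is at least $1-C\kappa^2k^2/r^2$.
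\end{proposition}
\begin{proof}See Appendix~\ref{app:props}.\end{proof}

Thus the number of MLwG cycles per effective sample diverges under refinement, for every choice of block size.

\subsection{The KLS inequality}
\begin{theorem}[{\cite[Theorem 1.1]{BKL}}, in affine invariant form]\label{thm:KLS}
There is a universal $C$ such that every log-concave probability density on $\R^d$, with covariance matrix $\Sigma$, satisfies $\Var F\le C\,\E\ip{\nabla F}{\Sigma\nabla F}$ for all locally Lipschitz $F\in L^2$.
\end{theorem}

The proof in \cite{BKL} uses a criterion of Song and Zhang, who also resolved the conjecture; see also \cite{BaK}. We use this theorem once. With Klartag's earlier bound \cite{Kla} in its place, our Poincar\'e constants and inverse spectral gaps grow by one factor $\log d$, and nothing else changes.

\section{Poincar\'e inequality with dimension-independent constant}\label{sec:PI}
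The potential in \eqref{eq:post} need not be strongly convex. For $\varepsilon=0$, each TV term is linear along rays, and the likelihood is constant along the kernel of $A$. We nevertheless compare $\pi_\varepsilon$ with the Gaussian posterior of precision
\[
Q=\lambda A\T A+\delta^2D\T D.
\]

\begin{defn}
The \emph{slope} of the posterior and the \emph{pixel information} are
\[
S=1+\delta\max_\alpha\E_{\pi_\varepsilon}|D_\alpha x|,\qquad\beta=\frac{\lambda}{\delta^2}\max_\alpha(A\T A)_{\alpha\alpha}.
\]
\end{defn}

\begin{theorem}\label{thm:PI}
For every matrix $A$ with $A\one\neq0$, all data $y$, all $\lambda,\delta>0$ and all $\varepsilon\in[0,\delta^{-2}]$,
\begin{equation}\label{eq:cov}
\frac{1}{C(1+\beta)}\,Q^{-1}\preceq\Cov(\pi_\varepsilon)\preceq C(1+\beta)S^3\,Q^{-1}.
\end{equation}
Consequently, for every locally Lipschitz $F\in L^2(\pi_\varepsilon)$,
\begin{equation}\label{eq:PI}
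\Var_{\pi_\varepsilon}F\le C(1+\beta)S^3\,\E_{\pi_\varepsilon}\ip{\nabla F}{Q^{-1}\nabla F}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:PI}.\end{proof}

In the definition of $S$, the maximum stands outside the expectation. This is why no factor $\log d$ appears. The slope is also a quantity that can be estimated from samples. The next theorem bounds it in advance.

\begin{theorem}\label{thm:slope}
Let Assumption~\ref{asm} hold, and let $M\ge1$.
\begin{enumerate}
\item[(a)] Suppose that every cell $c$ satisfies
\begin{equation}\label{eq:data}
\frac{\delta^2}{r^2}\sum_{\alpha\in c}(A\T y)_\alpha^2\le M^2,
\end{equation}
and that $r\ge C_\kappa M$. Then $S\le C_\kappa M^2$.
\item[(b)] Suppose that $\delta\max_\alpha|y_\alpha|\le M$. Then $S\le C_{\kappa,M}$ for every $r\ge1$.
\end{enumerate}
The constants do not depend on $n$, $r$, $\varepsilon$ or the kernel $a$.
\end{theorem}
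\begin{proof}See Appendices~\ref{app:a} and~\ref{app:b}.\end{proof}

\begin{rem}
There is no maximum principle for $Q$, because $A\T A$ has positive off-diagonal entries. A direct energy estimate is also too weak: a posterior sample has TV energy of order $r^2$ in each cell, and such an estimate does not prevent it from sitting at one pixel. The proof of (a) separates this fluctuation energy from the energy caused by the data, and shows that the latter is only $O(M^2)$ per cell.
\end{rem}

\section{Local \& parallel multilevel Gibbs algorithm}\label{sec:alg}
A wide PSF causes two difficulties. It couples many pixels, which makes single updates expensive, and the posterior fluctuates on all scales between one pixel and one cell. We deal with them in turn.

\subsection{Local likelihood}
We need only $\|A\|\le1$ here, which follows from Assumption~\ref{asm}. Given $x$, draw the possibly degenerate Gaussian vector
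\begin{equation}\label{eq:z}
z\sim\mathcal N\big(x+A\T(y-Ax),\ \lambda^{-1}(I-A\T A)\big).
\end{equation}

\begin{lemma}[cf.\ \cite{FN,MCBP}]\label{lem:aux}
If $x\sim\pi_\varepsilon$, then the conditional density of $x$ given $z$ is proportional to $e^{-U_z(x)}$, where
\[
U_z(x)=\frac\lambda2|x-z|^2+\delta\sum_\alpha\sqrt{|D_\alpha x|^2+\varepsilon}.
\]
\end{lemma}
\begin{proof}
Let $N=I-A\T A$. For every $x$, the law \eqref{eq:z} lives on $A\T y+{\rm range}(N)$. Its density there is a function of $z$ times $\exp(\lambda\ip{z-A\T y}{x}-\frac\lambda2\ip{x}{Nx})$. Multiply this by \eqref{eq:post}.
\end{proof}

Given $z$, we therefore have a denoising posterior, in which only adjacent pixels interact.

\subsection{Multilevel blocks}
For $k=0,\dots,K$ and each pixel $\gamma$ with coordinates divisible by $2^k$, define the periodic hat function
\[
\phi_{k,\gamma}(\alpha)=\big(1-2^{-k}|\alpha_1-\gamma_1|\big)_+\big(1-2^{-k}|\alpha_2-\gamma_2|\big)_+ .
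\]
We index the hats by $i=(k,\gamma)$. The hats of level $0$ are the coordinate vectors. We split each level into four classes according to the parities of the coordinates of $2^{-k}\gamma$. This gives classes $\mathcal U_1,\dots,\mathcal U_J$, with $J=4(K+1)$.

Both $\phi_{k,\gamma}(\alpha)$ and $D_\alpha\phi_{k,\gamma}$ vanish unless $\alpha\in\gamma+[-2^k,2^k-1]^2$. These squares are disjoint within a class. Hence, given $z$, the moves along the hats of one class are conditionally independent.

\subsection{The algorithm}
\begin{alg}[One cycle of the multilevel Gibbs sampler]\label{alg}
Let $x$ be the current image.
\begin{enumerate}
\item Draw $z$ from \eqref{eq:z}.
\item Repeat $J$ times, with independent choices:
\begin{enumerate}
\item Choose $l\in\{1,\dots,J\}$ uniformly.
\item For all $i\in\mathcal U_l$ in parallel, draw $t_i\in\R$ with density proportional to $e^{-U_z(x+t_i\phi_i)}$.
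\item Replace $x$ by $x+\sum_{i\in\mathcal U_l}t_i\phi_i$.
\end{enumerate}
\end{enumerate}
\end{alg}

Every step is an exact Gibbs update, so $\pi_\varepsilon$ is invariant. There is no step size to tune, and no smoothing is needed.

\begin{rem}[Cost]
Step 1 takes $O(d\log d)$ operations by the fast Fourier transform. In step 2(b), the potential of $t_i$ is a quadratic with curvature $q\asymp\lambda4^k$ plus a convex function with Lipschitz constant $\Lambda\le C\delta2^k$. Its minimizer lies within $\Lambda/q$ of that of the quadratic. On each side, it rises by one over a distance between $1/(C(\Lambda+\sqrt q))$ and $\sqrt{2/q}$. Since $\Lambda^2/q\le C\kappa r^2$, bisection and doubling locate the minimizer and these distances in $O(\log(2\kappa r))$ evaluations. A flat envelope with exponential tails then gives an exact rejection sampler with $O(1)$ expected trials. Evaluating all potentials of a class once costs $O(d)$. For fixed $\kappa$, a cycle therefore takes $O(d\log^2d)$ expected operations.
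\end{rem}

\section{Resolution-independent convergence rate}\label{sec:rate}
Let $\cP$ be the transition operator of one cycle on $L^2(\pi_\varepsilon)$. We write $\gap(\cP)$ for one minus its operator norm on functions of mean zero.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm}, the operator $\cP$ is self-adjoint and positive semidefinite. For all data and all $\varepsilon\in[0,\delta^{-2}]$,
\begin{equation}\label{eq:gap}
\gap(\cP)\ge\frac1{C\kappa^2S^3}.
\end{equation}
In particular, the following bounds hold uniformly in $n$, $r$, $\varepsilon$ and the PSF.
\begin{enumerate}
\item[(a)] If \eqref{eq:data} holds and $r\ge C_\kappa M$, then $\gap(\cP)\ge1/(C_\kappa M^6)$.
\item[(b)] If $\delta\max_\alpha|y_\alpha|\le M$, then $\gap(\cP)\ge1/C_{\kappa,M}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main} for \eqref{eq:gap}. Parts (a) and (b) then follow from Theorem~\ref{thm:slope}.\end{proof}

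It follows that each cycle contracts the $\chi^2$ divergence from $\pi_\varepsilon$ by the factor $(1-\gap(\cP))^2$. Moreover, every square integrable observable has integrated autocorrelation time at most $2/\gap(\cP)$. This includes single pixels and the indicator functions that determine credible intervals.

\begin{rem}[Gaussian noise]
Under refinement the noise in a single pixel grows, but \eqref{eq:data} involves only the averaged data $A\T y$. Let $y=Ax_{\rm true}+\xi$, with $x_{\rm true}\in[0,1]^d$ and $\xi\sim\mathcal N(0,\lambda^{-1}I)$, and suppose that $\max a\le a_0r^{-2}$. Then $\delta^2r^{-2}|A\T\xi|_c^2$ is a nonnegative Gaussian quadratic form with mean at most $a_0\kappa$. By a union bound, \eqref{eq:data} holds with probability at least $1-p$ for
\[
M^2=C\Big(1+\delta^2+a_0\kappa\log\frac{n^2}{r^2p}\Big).
\]
This depends on the number of cells, but not on the resolution.
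\end{rem}

In a fixed field of view, the forward operator need not be local or a convolution.

\begin{proposition}\label{prop:general}
Let $n=4r=2^{K+2}$ and assume \eqref{eq:kappa}. Let $A$ be any matrix with $\|A\|\le1$ and $|A\one|^2\ge n^2/\kappa$. If $\delta|A\T y|\le Mn$ with $M\ge1$ and $n\ge C_\kappa M$, then $\gap(\cP)\ge1/(C_\kappa M^6)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:props}.\end{proof}

\section{Conclusions}\label{sec:conc}
The exact TV deblurring posterior can be sampled with a bounded number of nearly linear time cycles per effective sample, at every resolution and for every field of view. Neither invertibility of the blur nor smoothing of the prior is needed.

Two questions remain. First, a spectral gap controls the efficiency in stationarity and the convergence from a warm start. We have not proved a dimension-independent burn-in from a deterministic image. Second, our bounds on $S$ grow with $\delta$. If $\delta$ increases with the resolution, \eqref{eq:gap} still holds, but a uniform rate would need a sharper estimate of the slope.

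\begin{thebibliography}{99}\small
\bibitem{Agm} S.~Agmon, \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}, Princeton University Press, 1982.
\bibitem{AW} S.~Armstrong and W.~Wu, \emph{The scaling limit of the continuous solid-on-solid model}, arXiv:2310.13630.
\bibitem{ALZ} F.~Ascolani, H.~Lavenant and G.~Zanella, \emph{Entropy contraction of the Gibbs sampler under log-concavity}, arXiv:2410.00858.
\bibitem{BaK} K.~Balasubramanian and S.~Kasiviswanathan, \emph{A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures}, arXiv:2610.07728.
\bibitem{BK} F.~Barthe and B.~Klartag, \emph{Spectral gaps, symmetries and log-concave perturbations}, Bull. Hellenic Math. Soc., 64 (2020).
\bibitem{BKL} P.~Bizeul, B.~Klartag and J.~Lehec, \emph{Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture}, arXiv:2610.05474.
\bibitem{Bor} C.~Borell, \emph{Convex measures on locally convex spaces}, Ark. Mat., 12 (1974).
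\bibitem{BPX} J.~H. Bramble, J.~E. Pasciak and J.~Xu, \emph{Parallel multilevel preconditioners}, Math. Comp., 55 (1990).
\bibitem{BS} D.~Brydges and T.~Spencer, \emph{Fluctuation estimates for sub-quadratic gradient field actions}, J. Math. Phys., 53 (2012).
\bibitem{CFM} D.~Cordero-Erausquin, M.~Fradelizi and B.~Maurey, \emph{The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems}, J. Funct. Anal., 214 (2004).
\bibitem{CLT} T.~Cui, S.~Liu and X.~T. Tong, \emph{Stein's method for marginals on large graphical models}, arXiv:2410.11771.
\bibitem{FN} M.~Figueiredo and R.~Nowak, \emph{An EM algorithm for wavelet-based image restoration}, IEEE Trans. Image Process., 12 (2003).
\bibitem{FLDT} R.~Flock, S.~Liu, Y.~Dong and X.~T. Tong, \emph{Local MALA-within-Gibbs for Bayesian image deblurring with total variation prior}, arXiv:2409.09810.
\bibitem{GS} J.~Goodman and A.~D. Sokal, \emph{Multigrid Monte Carlo method. Conceptual foundations}, Phys. Rev. D, 40 (1989).
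\bibitem{HSV} M.~Hairer, A.~M. Stuart and S.~J. Vollmer, \emph{Spectral gaps for a Metropolis--Hastings algorithm in infinite dimensions}, Ann. Appl. Probab., 24 (2014).
\bibitem{HS} B.~Helffer and J.~Sj\"ostrand, \emph{On the correlation for Kac-like models in the convex case}, J. Stat. Phys., 74 (1994).
\bibitem{KMS} Y.~Kazashi, E.~H. M\"uller and R.~Scheichl, \emph{Multigrid Monte Carlo revisited: theory and Bayesian inference}, arXiv:2407.12149.
\bibitem{Kla} B.~Klartag, \emph{Logarithmic bounds for isoperimetry and slices of convex sets}, Ars Inven. Anal. (2023).
\bibitem{LS} M.~Lassas and S.~Siltanen, \emph{Can one use total variation prior for edge-preserving Bayesian inversion?}, Inverse Problems, 20 (2004).
\bibitem{LT} S.~Liu and X.~T. Tong, \emph{Spectral gap of Metropolis algorithms for non-smooth distributions under isoperimetry}, arXiv:2601.21763.
\bibitem{MP} A.~Magazinov and R.~Peled, \emph{Concentration inequalities for log-concave distributions with applications to random surface fluctuations}, Ann. Probab., 50 (2022).
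\bibitem{MCBP} Y.~Marnissi, E.~Chouzenoux, A.~Benazza-Benyahia and J.-C. Pesquet, \emph{An auxiliary variable method for Markov chain Monte Carlo algorithms in high dimension}, Entropy, 20 (2018).
\bibitem{Osw} P.~Oswald, \emph{Multilevel Finite Element Approximation}, Teubner, 1994.
\bibitem{ROF} L.~Rudin, S.~Osher and E.~Fatemi, \emph{Nonlinear total variation based noise removal algorithms}, Phys. D, 60 (1992).
\bibitem{TMM} X.~T. Tong, M.~Morzfeld and Y.~M. Marzouk, \emph{MALA-within-Gibbs samplers for high-dimensional distributions with sparse conditional structure}, SIAM J. Sci. Comput., 42 (2020).
\bibitem{YHL} Z.~Yao, Z.~Hu and J.~Li, \emph{A TV-Gaussian prior for infinite-dimensional Bayesian inverse problems and its numerical implementations}, Inverse Problems, 32 (2016).
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Rescaling and some technical lemmas}
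We replace $(x,y,z,\varepsilon)$ by $(\delta x,\delta y,\delta z,\delta^2\varepsilon)$. This reduces all statements to the case $\delta=1$ and $\varepsilon\le1$, with $\lambda$ replaced by $\mu=\lambda/\delta^2$. Put
\[
B=\mu A\T A,\qquad f=\mu A\T y,\qquad p_\alpha=D_\alpha x,\qquad\psi_\alpha=\sqrt{|p_\alpha|^2+\varepsilon}.
\]
Then $Q=B+D\T D$, $\beta=\max_\alpha B_{\alpha\alpha}$, and $\pi_\varepsilon\propto e^{-U}$ with
\[
U(x)=\tfrac12\ip{x}{Bx}-\ip fx+\sum_\alpha\psi_\alpha .
\]
The density $\pi_\varepsilon$ and the conditional densities in Algorithm~\ref{alg} differ from their versions at $\varepsilon=0$ by factors between $e^{-d\sqrt\varepsilon}$ and $e^{d\sqrt\varepsilon}$. So, for fixed $d$, the slope, the covariance and the spectral gap are continuous at $\varepsilon=0$. As our constants do not depend on $\varepsilon$, we may assume $\varepsilon>0$. Then $U$ is smooth, and
\begin{equation}\label{eq:hess}
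\nabla^2U=B+\sum_\alpha D_\alpha\T H_\alpha D_\alpha,\qquad H_\alpha=\frac{p_\alpha^\perp(p_\alpha^\perp)\T+\varepsilon I}{\psi_\alpha^3}\preceq\frac{I}{\psi_\alpha},
\end{equation}
where $\perp$ denotes rotation by a right angle.

We use four standard facts.
\begin{enumerate}
\item[(F1)] If $X$ is a seminorm of $x$, or the absolute value of an affine function of $x$, then $\|X\|_q\le C_q\E X$ under every log-concave law \cite{Bor}.
\item[(F2)] On a square $\Omega$ of pixels, $|v-\bar v|_\Omega\le C\sum_{\alpha\in\Omega}|D_\alpha v|$, where $\bar v$ is the average over $\Omega$. This is the planar Sobolev--Poincar\'e inequality for BV functions, applied to the piecewise constant extension of $v$.
\item[(F3)] For a vector field $G\in C_c^\infty$, let $\dv^*G=-\dv G+\ip{\nabla U}G$. Integration by parts gives $\E[F\dv^*G]=\E\ip{\nabla F}G$ and
\begin{equation}\label{eq:bochner}
\E(\dv^*G)^2=\E\tr\big((\nabla G)^2\big)+\E\ip G{\nabla^2U\,G}.
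\end{equation}
\item[(F4)] For a fixed matrix $N\succ0$, the functions $\dv^*(N\nabla u)$ with $u\in C_c^\infty$ are dense among the mean zero functions in $L^2(\pi_\varepsilon)$; cf.\ \cite{CFM,BK}. Indeed, a function $F$ orthogonal to all of them is a smooth solution of $\dv^*(N\nabla F)=0$. Testing with $\zeta^2F$ for cutoffs $\zeta\uparrow1$ shows that $F$ is constant.
\end{enumerate}

The next lemma controls the singularity of $H_\alpha$. For $g=1$, the first bound is of the same type as \cite[Lemma A.2]{FLDT}.

\begin{lemma}\label{lem:kato}
For every smooth bounded $g:\R^d\to\R$ with bounded gradient,
\[
\E\frac{g^2}{\psi_\alpha}\le C(1+\beta)\E g^2+C\sum_{j=1,2}\E(\partial_{\alpha+e_j}g)^2.
\]
Moreover, $\|\partial_\gamma U\|_4^2\le C(1+\beta)$ for every pixel $\gamma$.
\end{lemma}
\begin{proof}
Write $\partial_\gamma U=\ell+s$, where $\ell=(Bx-f)_\gamma$ and $|s|\le4$. Integration by parts gives
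\[
\E[g^2\ell^2]=B_{\gamma\gamma}\E g^2+2\E[g\ell\,\partial_\gamma g]-\E[g^2\ell s].
\]
By Young's inequality, $\E[g^2\ell^2]\le C(1+\beta)\E g^2+C\E(\partial_\gamma g)^2$. The same bound follows for $\E[g^2(\partial_\gamma U)^2]$. Taking $g=1$ and applying (F1) to $\ell$ proves the second claim. Next,
$\sum_j\partial_{\alpha+e_j}(p_{\alpha,j}/\psi_\alpha)=2/\psi_\alpha-|p_\alpha|^2/\psi_\alpha^3\ge1/\psi_\alpha$. Hence
\[
\E\frac{g^2}{\psi_\alpha}\le\sum_{j=1,2}\E\Big[\frac{p_{\alpha,j}}{\psi_\alpha}\big(g^2\,\partial_{\alpha+e_j}U-2g\,\partial_{\alpha+e_j}g\big)\Big].
\]
The first claim follows because $|p_\alpha|\le\psi_\alpha$.
\end{proof}

We also need the stability of the multilevel splitting. It is classical \cite{BPX,Osw}, and we include a proof for our setting.

\begin{lemma}\label{lem:frame}
For all coefficients $t=(t_i)$, we have $|\sum_it_i\phi_i|\le2r|t|$. Conversely, every image $v$ can be written as $v=\sum_it_i\phi_i$ with $|t|^2\le C(|Dv|^2+r^{-2}|v|^2)$.
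\end{lemma}
\begin{proof}
The Gram matrix of the one-dimensional hats of spacing $h=2^k$ has diagonal entries $(2h^2+1)/(3h)$ and neighboring entries $(h^2-1)/(6h)$. Its eigenvalues lie in $[h/3,h]$. So those of the two-dimensional Gram matrix of level $k$ lie in $[4^k/9,4^k]$. Summing over the levels gives the first claim.

Let $\Pi_k$ be the orthogonal projection onto the span of the hats of level $k$. These spans are nested and contain the constants, and $\Pi_0=I$. Linear interpolation in each coordinate gives $|v-\Pi_kv|\le C4^k|D\T Dv|$. For $j\ge0$, let $v^j$ be the component of $v$ in the eigenspaces of $D\T D$ with eigenvalues in $(2\cdot4^{-j},8\cdot4^{-j}]$. Then
\[
2^{-k}|v-\Pi_kv|\le C\sum_j2^{-k}\min(1,4^{k-j})|v^j|=C\sum_j2^{-|k-j|}\,2^{-j}|v^j| .
\]
Young's convolution inequality gives $\sum_k4^{-k}|v-\Pi_kv|^2\le C|Dv|^2$. Now write $v=\sum_{k<K}(\Pi_k-\Pi_{k+1})v+\Pi_Kv$ and expand each term in the hats of its level. The second claim follows from the Gram bounds and $|(\Pi_k-\Pi_{k+1})v|\le|v-\Pi_{k+1}v|$.
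\end{proof}

\subsection{Proof of Theorem~\ref{thm:PI}}\label{app:PI}
Let $u\in C_c^\infty$ and $G=\nabla u$. By \eqref{eq:hess} and \eqref{eq:bochner},
\begin{equation}\label{eq:three}
\|\dv^*G\|_2^2=\sum_\gamma\E|\partial_\gamma G|^2+\E\ip G{BG}+\sum_\alpha\E\ip{D_\alpha G}{H_\alpha D_\alpha G}.
\end{equation}
As $\varepsilon\to0$, the last sum sees only the component of $D_\alpha G$ orthogonal to $p_\alpha$. We recover the mean of the full vector by moving $p_\alpha$.

Fix $\alpha$ and a unit vector $\theta\in\R^2$. Let $\partial_\theta=\theta_1\partial_{\alpha+e_1}+\theta_2\partial_{\alpha+e_2}$, so that $\partial_\theta p_\alpha=\theta$. Integrating $\partial_\theta(p_\alpha^\perp\cdot D_\alpha G)$ by parts gives
\[
\theta^\perp\cdot\E D_\alpha G=\E\big[(\partial_\theta U)\,p_\alpha^\perp\cdot D_\alpha G\big]-\E\big[p_\alpha^\perp\cdot D_\alpha\partial_\theta G\big].
\]
By \eqref{eq:hess}, $(p_\alpha^\perp\cdot D_\alpha G)^2\le\psi_\alpha^3\ip{D_\alpha G}{H_\alpha D_\alpha G}$. By Lemma~\ref{lem:kato} and (F1), we have $\E[(\partial_\theta U)^2\psi_\alpha^3]\le C(1+\beta)S^3$ and $\E|p_\alpha|^2\le CS^2$. The Cauchy--Schwarz inequality therefore gives
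\[
|\E D_\alpha G|^2\le C(1+\beta)S^3\Big(\E\ip{D_\alpha G}{H_\alpha D_\alpha G}+\sum_{j=1,2}\E|D_\alpha\partial_{\alpha+e_j}G|^2\Big).
\]
We sum over $\alpha$. Since $\sum_{\alpha,j}|D_\alpha\partial_{\alpha+e_j}G|^2\le\sum_\gamma|D\partial_\gamma G|^2\le8\sum_\gamma|\partial_\gamma G|^2$, identity \eqref{eq:three} yields
\[
|D\,\E G|^2\le C(1+\beta)S^3\,\|\dv^*G\|_2^2.
\]
Also $\ip{\E G}{B\,\E G}\le\|\dv^*G\|_2^2$, by Jensen's inequality and \eqref{eq:three}. Thus, for every $g\in\R^d$,
\[
\big(\E[\ip gx\dv^*G]\big)^2=\ip g{\E G}^2\le\ip g{Q^{-1}g}\ip{\E G}{Q\,\E G}\le C(1+\beta)S^3\ip g{Q^{-1}g}\,\|\dv^*G\|_2^2 .
\]
By (F4), this proves the upper bound in \eqref{eq:cov}. Theorem~\ref{thm:KLS} then gives \eqref{eq:PI}.

For the lower bound, the Cram\'er--Rao inequality gives $\Cov(\pi_\varepsilon)\succeq(\E\nabla^2U)^{-1}$. By \eqref{eq:hess} and Lemma~\ref{lem:kato} with $g=1$, we have $\E\nabla^2U\preceq C(1+\beta)Q$. \qed

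\subsection{Proof of Theorem~\ref{thm:slope}(a)}\label{app:a}
\emph{Step 1: Random conductances.}
For $s\ge0$,
\[
\sqrt{2\pi}\,e^{-s}=\int_0^\infty w^{-1/2}e^{-w/2-s^2/(2w)}\,dw.
\]
Hence $\pi_\varepsilon$ is the $x$-marginal of the joint density proportional to
\[
e^{-\frac12\ip x{Q_wx}+\ip fx}\prod_\alpha w_\alpha^{-1/2}e^{-w_\alpha/2-\varepsilon/(2w_\alpha)},\qquad Q_w=B+\sum_\alpha\frac{D_\alpha\T D_\alpha}{w_\alpha}.
\]
Given $w$, the image is Gaussian with mean $m=Q_w^{-1}f$ and covariance $Q_w^{-1}$. Rescaling and differentiating the integral above gives
\[
\E[w_\alpha^{-1}\,|\,x]=\psi_\alpha^{-1},\qquad\E[w_\alpha\,|\,x]=1+\psi_\alpha,\qquad\E[w_\alpha^q\,|\,x]\le C_q(1+\psi_\alpha)^q\quad(q\ge1).
\]
We measure the energy caused by the data through
\[
E_\alpha=\E\frac{|D_\alpha m|^2}{w_\alpha},\qquad\bar E=\max_c\sum_{\alpha\in c}E_\alpha .
\]
Since $Q_w\succeq D_\alpha\T D_\alpha/w_\alpha$, we have $D_\alpha Q_w^{-1}D_\alpha\T\preceq w_\alpha I$. Therefore
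\begin{equation}\label{eq:ward}
\E\psi_\alpha-1\le\E\frac{|p_\alpha|^2}{\psi_\alpha}=\E\frac{|p_\alpha|^2}{w_\alpha}=E_\alpha+\E\frac{\tr(D_\alpha Q_w^{-1}D_\alpha\T)}{w_\alpha}\le E_\alpha+2.
\end{equation}
In particular $E_\alpha$ is finite and $S\le4+\bar E$. It remains to prove $\bar E\le C_\kappa M^2$.

Let $c^+$ be the union of a cell $c$ and its eight neighbors, and set $W_c=1+r^{-2}\sum_{\alpha\in c^+}w_\alpha$. By \eqref{eq:ward} and (F1), $\|w_\alpha\|_q\le C_q(1+E_\alpha)$. Minkowski's inequality gives
\begin{equation}\label{eq:W}
\|W_c\|_q\le C_q\,(1+\bar E/r^2).
\end{equation}

\emph{Step 2: A random distance.}
The conditional density of $w_\alpha$ given the other $w_\gamma$ is proportional to $w_\alpha^{-1/2}e^{-w_\alpha/2}$ times
\[
e^{-\varepsilon/(2w_\alpha)}\,(\det Q_w)^{-1/2}\,e^{\frac12\ip f{Q_w^{-1}f}}.
\]
This factor is nondecreasing in $w_\alpha$. So the conditional law dominates a $\chi^2_1$ variable, and
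\begin{equation}\label{eq:dom}
\mathbb P\big(w_\alpha\le t\,\big|\,w_\gamma,\ \gamma\ne\alpha\big)\le\sqrt t.
\end{equation}

We say that the two edges $\{\alpha,\alpha+e_j\}$ belong to $\alpha$, and give them length $\min(1,\sqrt{w_\alpha})$. Fix a cell $c_0$ with lower left pixel $\alpha_0$. Let
\[
\rho(\alpha)=1+r^{-1}{\rm dist}_w(\alpha_0,\alpha),
\]
where ${\rm dist}_w$ is the path distance for these lengths. Let $\rho_c$ be the value of $\rho$ at the lower left pixel of $c$. Then $\rho_{c_0}=1$, and $\rho\ge\rho_c/3$ on $c$.

Suppose that $\alpha$ has graph distance $k\ge1$ from $\alpha_0$ and that ${\rm dist}_w(\alpha_0,\alpha)<k\sqrt t/4$, where $t=2^{-32}$. The first $k$ edges of a shortest path belong to at least $k/2$ distinct pixels. Fewer than $k/4$ of these pixels can have $w>t$, so at least $k/4$ have $w\le t$. By \eqref{eq:dom} and a union bound over paths and subsets, this has probability at most $4^k2^kt^{k/8}=2^{-k}$. Consequently,
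\begin{equation}\label{eq:rho}
\|\rho_c^{-1}\|_q\le\frac{C_q}{1+|c-c_0|},
\end{equation}
where $|c-c_0|$ is the graph distance on the torus of cells.

\emph{Step 3: A weighted energy estimate for fixed $w$.}
The operator $A$ preserves constants, has norm one and has range $r$. By (F2), every image $v$ satisfies
\[
|v-Av|_c^2\le C\Big(\sum_{\alpha\in c^+}|D_\alpha v|\Big)^2\le Cr^2W_c\sum_{\alpha\in c^+}\frac{|D_\alpha v|^2}{w_\alpha}.
\]
Since $r^{-2}\le\kappa\mu$ and $W_c\ge1$, it follows that
\begin{equation}\label{eq:coer}
\sum_c\frac{|v|_c^2}{r^2W_c}\le C\kappa\,\ip v{Q_wv}.
\end{equation}

Let $\eta\in(0,1)$, to be chosen below, and define
\[
\cK=\max_c\frac{W_c}{\rho_c}\ge1,\qquad\chi_\alpha=\exp\Big(-\eta\sqrt{\rho(\alpha)/\cK}\Big),\qquad v_\alpha=\chi_\alpha m_\alpha .
\]
For $\alpha\in c$ we have $\cK\rho(\alpha)\ge W_c/3$. So for every pixel $\gamma$,
\begin{equation}\label{eq:logchi}
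|\log\chi_\alpha-\log\chi_\gamma|^2\le\frac{3\eta^2}{W_c}\,|\rho(\alpha)-\rho(\gamma)|^2 .
\end{equation}
We test $Q_wm=f$ with $\chi^2m$. By the symmetry of $Q_w$,
\begin{equation}\label{eq:agmon}
\ip v{Q_wv}=\ip{\chi f}v-\frac12\sum_{\alpha\ne\gamma}(Q_w)_{\alpha\gamma}\frac{(\chi_\alpha-\chi_\gamma)^2}{\chi_\alpha\chi_\gamma}\,v_\alpha v_\gamma .
\end{equation}
The matrix $B$ has nonnegative entries and row sums $\mu\le\kappa r^{-2}$, and $B_{\alpha\gamma}\ne0$ implies $|\rho(\alpha)-\rho(\gamma)|\le4$. The off-diagonal entries of $Q_w-B$ sit on edges. On an edge with entry $-1/w$, we have $|\rho(\alpha)-\rho(\gamma)|^2\le\min(1,w)/r^2$. In both cases the left side of \eqref{eq:logchi} is bounded, so the fraction in \eqref{eq:agmon} is at most $C|\log\chi_\alpha-\log\chi_\gamma|^2$. Using $2|v_\alpha v_\gamma|\le v_\alpha^2+v_\gamma^2$, \eqref{eq:logchi} and \eqref{eq:coer}, we bound the absolute value of the last term in \eqref{eq:agmon} by
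\[
C\kappa\eta^2\sum_c\frac{|v|_c^2}{r^2W_c}\le C\kappa^2\eta^2\ip v{Q_wv}.
\]
Fix $\eta$, depending only on $\kappa$, so that $C\kappa^2\eta^2\le1/2$. Condition \eqref{eq:data} gives $r|f|_c\le\kappa M$. Applying the Cauchy--Schwarz inequality and \eqref{eq:coer} to $\ip{\chi f}v$, we obtain
\[
\ip v{Q_wv}\le C_\kappa M^2\sum_cW_c\,e^{-2\eta\sqrt{\rho_c/(3\cK)}}\le C_\kappa M^2\,\cK^5\sum_c\rho_c^{-3}.
\]
The second inequality uses $W_c\le\cK\rho_c$ and bounds the exponential by $C_\kappa(\cK/\rho_c)^4$.

On $c_0^+$ the weight $\chi$ is bounded below by a universal constant. By \eqref{eq:logchi}, every $\alpha\in c_0$ therefore satisfies
\[
\frac{|D_\alpha m|^2}{w_\alpha}\le C\frac{|D_\alpha v|^2}{w_\alpha}+C\frac{v_\alpha^2}{r^2W_{c_0}}.
\]
Together with \eqref{eq:coer}, this gives
\begin{equation}\label{eq:quenched}
\sum_{\alpha\in c_0}\frac{|D_\alpha m|^2}{w_\alpha}\le C_\kappa M^2\,\cK^5\sum_c\rho_c^{-3}.
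\end{equation}

\emph{Step 4: Closing the estimate.}
By \eqref{eq:W} and \eqref{eq:rho},
\[
\E\cK^{10}\le\sum_c\|W_c\|_{20}^{10}\,\|\rho_c^{-1}\|_{20}^{10}\le C(1+\bar E/r^2)^{10},\qquad\Big\|\sum_c\rho_c^{-3}\Big\|_2\le\sum_c\|\rho_c^{-1}\|_6^3\le C.
\]
We take expectations in \eqref{eq:quenched} and maximize over $c_0$. For a constant $C_1$ depending only on $\kappa$, this yields
\begin{equation}\label{eq:boot}
\bar E\le C_1M^2(1+\bar E/r^2)^5.
\end{equation}

Now replace $y$ by $ty$, with $t\in[0,1]$. Then \eqref{eq:boot} holds for each $\bar E(t)$, and $\bar E(0)=0$. The unnormalized density of $w$ depends on $t$ only through the factor $\exp(\frac{t^2}2\ip f{Q_w^{-1}f})$, and $m$ is multiplied by $t$. So $\bar E(t)$ is continuous by dominated convergence, with the integrands at $t=1$ as dominating functions. If $r^2>32C_1M^2$, then \eqref{eq:boot} rules out $\bar E(t)=r^2$. Hence $\bar E(1)<r^2$, and \eqref{eq:boot} gives $\bar E\le32C_1M^2$. \qed

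\subsection{Proof of Theorem~\ref{thm:slope}(b)}\label{app:b}
The hypothesis implies \eqref{eq:data}. By part (a), we may assume $r\le r_0$, with $r_0$ depending only on $\kappa$ and $M$. In this proof all constants may depend on $\kappa$ and $M$. In particular $C^{-1}\le\mu\le C$.

We first show that for every $\eta>0$ there is $C_\eta$ such that
\begin{equation}\label{eq:nash}
|v|^2\le\eta|v|_1^2+C_\eta|Av|^2
\end{equation}
for all finitely supported $v$ on $\Z^2$ and all admissible kernels. The symbol $\hat a$ is a nonzero trigonometric polynomial, so the measure of $\{|\hat a|\le t\}$ tends to zero with $t$. The convergence is uniform, because the kernels form a compact set and $\{|\hat a'|\le t\}\subset\{|\hat a|\le t+|a-a'|_1\}$. To get \eqref{eq:nash}, split Plancherel's integral at $|\hat a|=t$ and use $|\hat v|\le|v|_1$ where $|\hat a|\le t$.

Fix a pixel $\alpha_0$. Let $\Omega_R$ be the ball of radius $R$ around it in the maximum distance, and put
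\[
N_R=1+R^{-2}\,\E\sum_{\alpha\in\Omega_R}\big(|p_\alpha|+(Ax)_\alpha^2\big).
\]
For any fixed image $\chi$, integration by parts gives
\begin{equation}\label{eq:virial}
\E\Big[\mu\ip{A(\chi^2x)}{Ax-y}+\sum_\alpha D_\alpha(\chi^2x)\cdot\frac{p_\alpha}{\psi_\alpha}\Big]=\sum_\alpha\chi_\alpha^2.
\end{equation}
Note that $|p_\alpha|^2/\psi_\alpha\ge|p_\alpha|-1$. Taking $\chi=\one$ shows that $N_R\le C$ for $R\ge n/16$.

Now let $2r_0\le R<n/16$. Take $\chi$ with values in $[0,1]$, equal to one on $\Omega_R$, zero outside $\Omega_{2R}$, and with Lipschitz constant $1/R$. For pixels at distance at most $r$, we have $|\chi_\gamma^2-\chi_\alpha^2|\le C(\chi_\alpha/R+R^{-2})$. We move $\chi^2$ past $A$ and $D_\alpha$ and apply Young's inequality. The bracket in \eqref{eq:virial} is then at least
\[
\frac\mu2|\chi Ax|^2+\sum_\alpha\chi_\alpha^2|p_\alpha|-CR^2-CR^{-2}|x|_{\Omega_{3R}}^2 .
\]
Hence $N_R\le C+CR^{-4}\,\E|x|_{\Omega_{3R}}^2$.

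Next apply \eqref{eq:nash} to the product of $x$ with a similar cutoff between $\Omega_{3R}$ and $\Omega_{4R}$. The commutator of this cutoff with $A$ is $O(1/R)$, and $|\cdot|\le|\cdot|_1$. After enlarging $C_\eta$,
\[
|x|_{\Omega_{3R}}^2\le(\eta+C_\eta R^{-2})\,|x|_{1,\Omega_{5R}}^2+C_\eta|Ax|_{\Omega_{4R}}^2.
\]
Moreover $|x|_{1,\Omega_{5R}}\le|Ax|_{1,\Omega_{5R}}+C\sum_{\alpha\in\Omega_{6R}}|p_\alpha|$, so (F1) gives $\E|x|_{1,\Omega_{5R}}^2\le CR^4N_{6R}^2$. Altogether,
\[
N_R\le C_2+C_2(\eta+C_\eta R^{-2})N_{6R}^2,
\]
where $C_2$ does not depend on $\eta$ and is chosen so that also $N_R\le C_2$ for $R\ge n/16$. Choose $\eta$, and then an integer $R_0\ge2r_0$, so that $4C_2^2(\eta+C_\eta R_0^{-2})\le1$. Downward induction along $R=6^jR_0$ gives $N_{R_0}\le2C_2$. Therefore $\E|p_{\alpha_0}|\le2C_2R_0^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{Step 1: A multilevel Poincar\'e inequality.}
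For a smooth function $u$, write $u_i=\ip{\phi_i}{\nabla u}$ and $u_{ij}=\ip{\phi_i}{\nabla^2u\,\phi_j}$. Since $A$ is an average of shifts, $|v-Av|\le2r|Dv|$. Thus
\begin{equation}\label{eq:Qcoer}
|Dv|^2+r^{-2}|v|^2\le C\Big(1+\frac1{\mu r^2}\Big)\ip v{Qv}.
\end{equation}
By Lemma~\ref{lem:frame} and duality, $\ip g{Q^{-1}g}\le C(1+(\mu r^2)^{-1})\sum_i\ip g{\phi_i}^2$ for all $g$. So Theorem~\ref{thm:PI} gives
\begin{equation}\label{eq:mlPI}
\Var u\le\Theta\sum_i\E u_i^2,\qquad\Theta=C(1+\beta)S^3\Big(1+\frac1{\mu r^2}\Big).
\end{equation}

Fix $u\in C_c^\infty$ and define
\[
G_l=\sum_{i\in\mathcal U_l}u_i\phi_i,\qquad G=\sum_lG_l,\qquad\cL u=\dv^*G.
\]
Here $G=N\nabla u$ with $N=\sum_i\phi_i\phi_i\T\succeq I$, so (F4) applies to $\cL$. We claim that
\begin{equation}\label{eq:apriori}
\sum_{i,j}\E u_{ij}^2\le\|\cL u\|_2^2,\qquad\sum_i\E u_i^2\le\Theta\|\cL u\|_2^2.
\end{equation}
The first bound follows from \eqref{eq:bochner} and convexity, since $\tr((\nabla G)^2)=\sum_{i,j}u_{ij}^2$. The second follows from \eqref{eq:mlPI} and $\sum_i\E u_i^2=\E[u\,\cL u]\le\sqrt{\Var u}\,\|\cL u\|_2$.

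\emph{Step 2: The Dirichlet form of a cycle.}
We work in $L^2$ of the joint law of $(x,z)$. Let $P_l$ be the conditional expectation given $z$ and given $x$ modulo the span of the hats in $\mathcal U_l$. By Lemma~\ref{lem:aux}, this orthogonal projection is the transition operator of an update of class $l$. Put $T=\sum_l(I-P_l)$, so that $0\preceq T\preceq J$. For a function $F$ of $x$,
\[
\cP F=\E\big[(I-T/J)^JF\,\big|\,x\big].
\]
Hence $\cP$ is self-adjoint and positive semidefinite. For $t\in[0,J]$ we have $1-(1-t/J)^J\ge1-e^{-t}\ge t/(1+t)$. The spectral theorem gives
\begin{equation}\label{eq:dir}
\ip F{(I-\cP)F}\ge\ip F{T(I+T)^{-1}F}.
\end{equation}

\emph{Step 3: Splitting $\cL u$ among the classes.}
Define
\[
h_l=-\dv G_l+\ip{\nabla U_z}{G_l},\qquad h=\sum_lh_l.
\]
Integration by parts along the hats of $\mathcal U_l$ gives $P_lh_l=0$. By \eqref{eq:z}, $\E[\nabla U_z(x)\,|\,x]=\nabla U(x)$, so $\E[h\,|\,x]=\cL u$.

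We apply \eqref{eq:bochner} conditionally on $z$. The Hessian $\nabla^2U_z=\nabla^2U+\mu I-B$ does not depend on $z$. By Lemma~\ref{lem:frame},
\[
\|h\|_2^2\le\|\cL u\|_2^2+\mu\,\E|G|^2\le\|\cL u\|_2^2+4\mu r^2\sum_i\E u_i^2 .
\]
Distinct hats of one class satisfy $\ip{\phi_i}{\nabla^2U_z\,\phi_j}=0$. Together with \eqref{eq:hess}, this gives
\[
\sum_l\|h_l\|_2^2\le\sum_{i,j}\E u_{ij}^2+\mu\sum_i|\phi_i|^2\,\E u_i^2+\sum_i\sum_\alpha|D_\alpha\phi_i|^2\,\E\frac{u_i^2}{\psi_\alpha}.
\]
On every level, $|\phi_i|^2\le r^2$ and $|D\phi_i|^2\le8$. By Lemma~\ref{lem:kato}, the last sum is at most
\[
C(1+\beta)\sum_i\E u_i^2+C\sum_i\sum_\gamma\E(\partial_\gamma u_i)^2.
\]
The coordinate vectors are among the hats, so the double sum here is at most $\sum_{i,j}\E u_{ij}^2$. Now use \eqref{eq:apriori}, together with $\beta\le\mu\le\mu r^2\le\kappa$ and $(1+\mu r^2)(1+(\mu r^2)^{-1})\le4\kappa$. We find
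\begin{equation}\label{eq:split}
\|h\|_2^2+\sum_l\|h_l\|_2^2\le\Gamma\,\|\cL u\|_2^2,\qquad\Gamma=C\big(1+(1+\mu r^2)\Theta\big)\le C\kappa^2S^3.
\end{equation}

\emph{Step 4: Duality.}
Let $F\in L^2(\pi_\varepsilon)$ and $F_1=(I+T)^{-1}F$, so that $F=F_1+TF_1$. By Step 3,
\[
\E[F\,\cL u]=\ip Fh=\sum_l\ip{(I-P_l)F_1}{h_l}+\ip{TF_1}h .
\]
Also
\[
\sum_l\|(I-P_l)F_1\|_2^2+\|TF_1\|_2^2=\ip{F_1}{T(I+T)F_1}=\ip F{T(I+T)^{-1}F}.
\]
The Cauchy--Schwarz inequality, \eqref{eq:dir} and \eqref{eq:split} give
\[
\big(\E[F\,\cL u]\big)^2\le\Gamma\,\ip F{(I-\cP)F}\,\|\cL u\|_2^2 .
\]
By (F4), $\Var F\le\Gamma\ip F{(I-\cP)F}$. Since $\cP$ is positive semidefinite, this proves \eqref{eq:gap}. \qed

\subsection{Proofs of Propositions~\ref{prop:slow} and~\ref{prop:general}}\label{app:props}
\begin{proof}[Proof of Proposition~\ref{prop:slow}]
After rescaling, $\tau\le1$. Let $F=\ip\one x/n$. Since $B\one=\mu\one$ and the prior ignores constants, $F$ is Gaussian with variance $1/\mu$.

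Consider the update of one color, and condition on all blocks of the other colors. The changes of $F$ caused by the individual blocks are then independent, and they have mean zero by reversibility. Let $\one_i$ be the indicator of block $i$. The actual change is at most the proposed change in absolute value, so its second moment is at most
\[
n^{-2}\big(2\tau m^2+\tau^2\,\E\ip{\one_i}{\nabla U}^2\big).
\]
By \eqref{eq:hess} and Lemma~\ref{lem:kato}, $\E\ip{\one_i}{\nabla U}^2=\E\ip{\one_i}{\nabla^2U\,\one_i}\le C(1+\mu)m^2$. So one color changes $F$ by at most $C(1+\mu)$ in mean square. By the triangle inequality, $k$ cycles change it by at most $Ck^2(1+\mu)$ in mean square. Divide by $2\Var F$ and use $\mu\le\kappa/r^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Let $\bar v$ be the average of $v$ over the whole image. The hypotheses on $A$ give $|v|\le C_\kappa(|Av|+|v-\bar v\one|)$. Put $W=1+n^{-2}\sum_\alpha w_\alpha$. By (F2), for all positive $w$,
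\begin{equation}\label{eq:gen}
n^{-2}|v|^2\le C_\kappa W\ip v{Q_wv}.
\end{equation}
The conductance representation and \eqref{eq:ward} hold for every $A$. Since $|f|\le C_\kappa M/n$, the identity $\ip m{Q_wm}=\ip fm$ and \eqref{eq:gen} give $\ip m{Q_wm}\le C_\kappa M^2W$. By \eqref{eq:ward}, $\E w_\alpha\le4+E_\alpha$. Hence
\[
\sum_\alpha E_\alpha\le C_\kappa M^2\Big(5+n^{-2}\sum_\alpha E_\alpha\Big).
\]
If $n/M$ is large enough, the last term is absorbed, and $S\le C_\kappa M^2$. The proof in Appendix~\ref{app:main} uses $A$ only through $\|A\|\le1$ and \eqref{eq:Qcoer}. The latter holds with a constant $C_\kappa$, by \eqref{eq:gen} with all $w_\alpha=1$. Therefore $\gap(\cP)\ge1/(C_\kappa S^3)$, and the claim follows.
\end{proof}

\end{document}
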